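# Approximation schemes for Euclidean clustering problems with random and perturbed points

Claude

*Autonomous unpublished manuscript*

A set of $n$ points in $R^m$, with $m$ fixed, is to be divided into $k$ clusters so as to minimise the largest radius or diameter. For $m\ge2$ it is NP-hard to come within a factor 1.8 of the optimum. We show that randomness on the scale of the optimal value removes this barrier, for every $k$. For fixed $\varepsilon>0$ we give an algorithm which always finds a $(1+\varepsilon)$-optimal solution. Its expected running time is $O(n\log n)$ for uniform random points in a convex body. The same holds for any input in the unit cube that includes $(1+\eta)k$ uniform random points, with $\eta>0$ fixed. If arbitrary points receive Gaussian perturbations of standard deviation $\sigma$, the expected time spent on outcomes with optimum at most $c\sigma\sqrt{\log\log n}$ is $n^{1+o(1)}$, where $c=c(m,\varepsilon)>0$. Under the randomised exponential time hypothesis the order $\sqrt{\log\log n}$ is best possible for $m\ge 2$. For minimising the largest sum of distances within a cluster we give an approximation scheme which succeeds with high probability for uniform points in a cube and every $k$, and we prove strong NP-hardness on the line.

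## 1. Introduction

Let $X$ be a set of $n$ points in $R^m$ and let $1\le k<n$. The dimension $m$ is fixed, and $\|\ \|$ is either the Euclidean norm or the maximum norm $\|\ \|_\infty$. Frieze [9] studied the following four problems.

**Problem 1.** Choose $k$ centres in $R^m$ to minimise the greatest distance from a point of $X$ to its nearest centre.

**Problem 2.** Do the same with centres chosen from $X$.

**Problem 3.** Split $X$ into $k$ clusters to minimise the greatest diameter of a cluster.

**Problem 4.** Split $X$ into $k$ clusters to minimise the greatest cost of a cluster, where the cost of $Y$ is $c(Y)=\sum_{x\in Y}\sum_{y\in Y}\|x-y\|$.

We write $z_t^*$ for the optimal value of problem $t$.

For uniform random points in a cube, Frieze gave algorithms whose relative error is at most $\varepsilon$ with high probability. They run in polynomial time when $k=O(\log n)$, and for a smaller range of $k$ in problem 4. He left open the complexity of problem 4 on the line.

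Some assumption on the input is needed. Feder and Greene [7] proved that in the Euclidean plane it is NP-hard to approximate problems 1 and 3 within a factor 1.8. The worst-case approximation scheme of Agarwal and Procopiuc [1] takes time $O(n\log k)+(k/\varepsilon)^{O(k^{1-1/m})}$.

For random points, Zemel [16] analysed the centre problem when $k=o(n/\log n)$ and showed that a hexagonal pattern is asymptotically optimal in the plane. Mitsche and Penrose [14] proved laws of large numbers for the domination and clique cover numbers of random geometric graphs. These count the clusters needed in problems 2 and 3 when the value is prescribed.

Other Euclidean problems have been studied [4, 5] under random perturbations of arbitrary inputs, in the sense of Spielman and Teng [15]. The centre problem has been studied under a deterministic stability assumption [3]. We know of no earlier approximation scheme for problems 1–3 that covers every $k$ in Frieze's model, or that applies to randomly perturbed inputs.

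For problems 1–3 we describe a single deterministic algorithm. It is told nothing about the distribution of $X$, and it always returns a $(1+\varepsilon)$-optimal solution. Our main result, Theorem 3.1, bounds its running time for independent points with arbitrary, possibly different, densities which satisfy a local regularity condition on the scale of $z_t^*$. For fixed $\varepsilon$ we obtain the following.

1. For uniform points in a convex body the expected time is $O(n\log n)$, for every $k$ (Theorem 3.2).

2. For Gaussian perturbations of an arbitrary set, the expected time spent on outcomes with $z_t^*\le R$ is at most $\exp\exp(O(1+R^2/\sigma^2))\,n\log n$ (Theorem 3.3). No bound on the extent of the set is needed.

3. For $X$ in the unit cube it is enough that $(1+\eta)k$ of the points are uniform and independent. An adversary may choose the others after seeing them (Theorem 3.4), much as in the semirandom graph models of [8].

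The last two statements are sharp for problems 1 and 3 with the Euclidean norm and $m\ge2$. Under the randomised exponential time hypothesis the double exponential cannot be avoided, and polynomial time ends when $z_t^*/\sigma$ has order $\sqrt{\log\log n}$ (Theorem 4.1). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $(1-\eta)k$ random points are not enough (Theorem 4.2).

Section 5 treats problem 4. We give an approximation scheme for every $k$, valid with high probability for uniform points in a cube, and we answer Frieze's question about the line.

The idea of the main proof is as follows. When the value of a solution is prescribed, the number of clusters can be approximated by the shifting method of Hochbaum and Maass [11]; see also [7]. This normally says little about $z_t^*$, because a few surplus clusters may be impossible to remove. However, in a cube that is densely filled by $X$, a slight increase in the value always saves a cluster. We show that under random perturbation such cubes, although rare, are numerous in proportion to the part of the input that cannot be solved exactly. They pay for the surplus. The use of a rare local pattern to obtain a strict inequality recalls Kesten's pattern theorem [13] and the enhancement argument of Aizenman and Grimmett [2].

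Running times count arithmetic operations, including integer parts and logarithms. In the hardness results algorithms are Turing machines with access to the bits of the coordinates. Implied constants may depend on $m$, $\varepsilon$ and the fixed parameters of the model, but never on $n$ or $k$. They grow very quickly with $1/\varepsilon$. The *$b$-grid* is the partition of $R^m$ into half-open cubes of side $b$ with corners in $bZ^m$.

## 2. Analysis of problems 1, 2 and 3 for a given set of points

In this section and the next $t\in\{1,2,3\}$, $z^*=z_t^*$ and $0<\varepsilon\le1/20$. We put $\gamma=m/(m+1)$. The algorithm will have ratio $1+12\varepsilon$, which suffices after rescaling $\varepsilon$.

**Notation.** $N(r)$ is the least number of clusters in a solution of value at most $r$. Such a cluster has $\|\ \|_\infty$-diameter at most $2r$.

We first round the input. From every cube of the $(\varepsilon r/m)$-grid that meets $X$ choose one point of $X$, its *representative*. Call a set of representatives *admissible* in the following cases:

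- for $t=1$, it is cut out by a ball of radius $(1+\varepsilon)r$ centred at a grid vertex;
- for $t=2$, it is cut out by such a ball centred at a representative;
- for $t=3$, it has diameter at most $r$.

Let $N'(r)$ be the least number of admissible sets covering the representatives. Grid cubes have diameter at most $\varepsilon r$. Hence a cover by admissible sets gives a solution of value at most $(1+2\varepsilon)r$, and

$$N((1+2\varepsilon)r)\le N'(r)\le N(r).\tag{2.1}$$

Each representative lies in $O(1)$ admissible sets. Join two representatives when their $\|\ \|_\infty$-distance is at most $3r$. Every admissible set lies in one component of this graph, so the components can be covered separately.

**Lemma 2.1.** *Suppose a component has $w$ vertices and its smallest cover has $N_0$ sets. Let $0<\delta<1$.*

(a) *A cover by at most $N_0+\lfloor\delta w\rfloor$ sets can be found in time $\exp(O(\delta^{-m}))\,w\log(2w)$.*

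(b) *A smallest cover can be found in time $\exp(O(w^\gamma))$.*

**Proof.** For a positive integer $L$, translate the $3rL$-grid by $3rj(1,\dots,1)$ for $j=0,\dots,L-1$. This gives $L$ partitions of space into *blocks*. An admissible set is *cut*, that is, it meets more than one block, in at most $m$ of these partitions. It never meets more than $2^m$ blocks. A block meets $O(L^m)$ admissible sets.

(a) Take $L=\lceil m2^m/\delta\rceil$. For each partition, cover the vertices in each block optimally by exhaustive search, and keep the best total. By averaging, it is at most $N_0+m2^mN_0/L\le N_0+\delta w$. It is also an integer.

(b) Take $L=\lceil w^{1/(m+1)}\rceil$. There are $O(w)$ admissible sets, so some partition cuts only $O(w/L)$ of them. Try every subfamily of the cut sets and complete it optimally, block by block, with uncut sets. The time is $\exp(O(w/L+L^m))$. □

The next lemma is the source of the saving. It makes no assumption on the rest of the input.

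**Lemma 2.2.** *There are constants $s\ge7$ and $J$ with the following property. Call a cube of side $s\rho$* dense *if, when it is divided into $J$ equal subcubes, each subcube contains a point of $X$. If there are $Z$ dense cubes with disjoint interiors, then*

$$N((1+5\varepsilon)\rho)\le N(\rho)-Z.$$

**Proof.** Let $\kappa(x)$ be the least number of balls of radius 1 (for $t=1,2$), or of sets of diameter 1 (for $t=3$), that cover a cube of side $x$. This function is nondecreasing and unbounded. Following it along a geometric progression of ratio $(1+4\varepsilon)/(1+3\varepsilon)$, we find $s\ge7/\varepsilon$ with

$$\kappa\Big(\frac{s}{1+4\varepsilon}\Big)<\kappa\Big(\frac{s}{1+3\varepsilon}\Big)\le\kappa\Big(\frac{s-6}{1+2\varepsilon}\Big).\tag{2.2}$$

Put $J=\lceil ms/\varepsilon\rceil^m$. Every point of a dense cube is then within $\varepsilon\rho$ of $X$.

Take a solution of value at most $\rho$ and a dense cube $B$. Let $B'$ and $B''$ be the concentric cubes of sides $(s-4)\rho$ and $(s-6)\rho$. The clusters that meet $B'$ lie in $B$, and their $\varepsilon\rho$-neighbourhoods cover $B''$. Their number is therefore at least the right side of (2.2).

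Delete these clusters. In their place cover all of $B$ by $\kappa(s/(1+4\varepsilon))$ balls of radius $(1+4\varepsilon)\rho$, or by as many sets of that diameter. For $t=2$, project each new centre onto $B$ and then move it by at most $\varepsilon\rho$ to a point of $X$. This saves at least one cluster. Different dense cubes delete different clusters, so the savings add. □

We now describe the algorithm. For $r>0$ put

$$\rho=(1+2\varepsilon)r,\qquad r^+=(1+5\varepsilon)\rho.$$

A *test at $r$* either finds a solution with at most $k$ clusters and value at most $(1+2\varepsilon)r^+$, or proves that $z^*>r$. It alternates the steps of two procedures and stops when either reaches a conclusion.

*Procedure A* computes $N'(r)$ by Lemma 2.1(b). It returns the cover if $N'(r)\le k$, and otherwise concludes that $z^*>r$.

*Procedure B* works in rounds $\delta=\frac12,\frac14,\dots$. In round $\delta$ it applies Lemma 2.1(a) to every component, both at $r$ and at $r^+$. Let $u$ and $u^+$ be the total sizes of the two covers. If $u^+\le k$, it returns the second cover. If $u-\sum_C\lfloor\delta|C|\rfloor>k$, where $C$ runs over the components at $r$, it concludes that $z^*>r$.

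The conclusions are correct by (2.1) and Lemma 2.1.

In time $O(n\log k)$ one can compute $\tilde z$ with $z_1^*\le\tilde z\le2z_1^*$ [7]. Also $z_1^*\le z^*\le2z_1^*$. The algorithm performs a test at every integer power $r$ of $1+\varepsilon$ in $[\tilde z/2,3\tilde z]$ and returns the best solution found.

There are $O(1)$ tests, and each has $z^*/4\le r\le6z^*$. The test at the least power $r\ge z^*$ must return a solution. So the output always has value at most

$$(1+\varepsilon)(1+2\varepsilon)^2(1+5\varepsilon)z^*\le(1+12\varepsilon)z^*.$$

**Lemma 2.3.** *Let $K\ge1$ and let $\delta\le1/K$ be one of the rounds. Let $W$ count the representatives, at $r$ and at $r^+$ together, that lie in components with at least $K$ vertices. Suppose there are $Z$ dense cubes of side $s\rho$ with disjoint interiors. Then the test at $r$ takes time at most*

$$\exp(O(\delta^{-m}))\,n\log n+\mathbf 1\{Z<\delta W\}\exp(O(W^\gamma)).\tag{2.3}$$

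**Proof.** Components with fewer than $K$ vertices have $\lfloor\delta|C|\rfloor=0$. If round $\delta$ reaches no conclusion, it follows that

$$N'(r)-N'(r^+)<\delta W.$$

On the other hand, (2.1) and Lemma 2.2 give

$$N'(r^+)\le N(r^+)\le N(\rho)-Z\le N'(r)-Z.$$

So procedure B finishes by round $\delta$ unless $Z<\delta W$. In that case we use the bound for procedure A. Its work on components with fewer than $K$ vertices is absorbed by the first term of (2.3). □

## 3. Analysis of problems 1, 2 and 3 for random points

When points are placed independently, the numbers that fall in disjoint regions are negatively associated [6]. We use the following standard consequence. Suppose that $I_1,I_2,\dots$ are indicators of increasing events determined by such numbers in disjoint parts of space. Then for every real $\theta$

$$E\exp\Big(\theta\sum I_j\Big)\le\exp\Big((e^\theta-1)\sum EI_j\Big).\tag{3.1}$$

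**Notation.** Let $a\ge1$ be an integer and let $A\ge1$. A probability density $f$ is *$(a,A)$-regular at scale $b$* if for every cube $Q$ of the $b$-grid there is a cube $Q'$ of that grid, at most $a$ steps from $Q$ in each coordinate, such that

$$\inf_{Q'}f\ge A^{-1}\sup_Qf.$$

In this section implied constants may depend on $a$ but not on $A$. Put

$$H=(2a+3)^m,\qquad K=HJ,\qquad b=Ks\rho.$$

For a cube $Q$ of the $b$-grid let $Q^+$ be the union of the $3^m$ grid cubes at most one step from $Q$. Call $Q$ *crowded* if $Q^+$ contains at least $K$ points of $X$. Call $Q$ *good* if the cube of side $s\rho$ in its lowest corner is dense. Let $Y$ and $Z$ be the numbers of crowded and good cubes.

A representative in a component with at least $K$ vertices has $K$ points of $X$ within $\|\ \|_\infty$-distance $3Kr^+\le b$. It therefore lies in a crowded cube. Each cube holds $O(1)$ representatives, so for a constant $C_1$

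$$W\le C_1Y.\tag{3.4}$$

**Lemma 3.1.** *If the points are independent and their densities are $(a,A)$-regular at scale $b$, then $EZ\ge cA^{-J}EY$ for a constant $c>0$.*

**Proof.** Fix $Q$. Let $f_i$ be the density of the $i$th point and let $p_i$ be the probability that this point lies in $Q^+$. By regularity there is a cube $Q_i$, at most $a+1$ steps from $Q$, on which

$$f_i\ge A^{-1}\sup_{Q^+}f_i\ge\frac{p_i}{A(3b)^m}.$$

So the $i$th point falls in each of the $J$ subcubes in the corner of $Q_i$ with probability at least $qp_i$, where $q=1/(A(3K)^mJ)$.

Group the indices into at most $H$ classes according to the cube $Q_i$. If $Q$ is crowded, then at least $J$ points from a single class lie in $Q^+$. Fix the class with $Q_i=Q'$, and let $\pi$ be the probability that this happens for it.

Consider the following experiment. Mark each index $i$ of the class independently with probability $p_i$. Give each marked index independently the label $j$ with probability $q$, for $j=1,\ldots,J$, and otherwise no label. Index $i$ gets label $j$ with probability $qp_i$. We can therefore couple the experiment with the points so that an index with label $j$ has its point in the $j$th subcube in the corner of $Q'$.

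At least $J$ indices are marked with probability $\pi$. Given this, the first $J$ of them get the labels $1,\ldots,J$ with probability $q^J$. Hence $\operatorname{Prob}(Q'\text{ is good})\ge q^J\pi$, and

$$\operatorname{Prob}(Q\text{ is crowded})\le q^{-J}\sum_{Q'}\operatorname{Prob}(Q'\text{ is good}),$$

where $Q'$ runs over the $H$ cubes at most $a+1$ steps from $Q$. Summing over $Q$ gives $EY\le Hq^{-J}EZ$. □

**Theorem 3.1.** *There is a constant $C=C(m,\varepsilon,a)$ with the following property. Let $R>0$. Suppose that the $n$ points are independent and that each has a density which is $(a,A)$-regular at every scale up to $CR$. Then for every $k$ the running time $T$ of the algorithm satisfies*

$$E\big(T\,\mathbf 1\{z^*\le R\}\big)\le\exp\big((2A)^C\big)\,n\log n.$$

**Proof.** When $z^*\le R$, every test has $r\le6R$, and so $b\le b_1=7KsR$. We take $C\ge7Ks$.

Fix such an $r$ and apply Lemma 2.3 with $\delta$ of order $A^{-J}$, the constant factor to be chosen small. Since there are $O(1)$ tests, the first term of (2.3) is acceptable. As $W\le C_1Y$, the second term is at most

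$$F_r=\mathbf 1\{Z<C_1\delta Y\}\exp(C_2Y^\gamma)$$

for a constant $C_2$.

The cubes can be divided into $3^m$ families, in each of which the sets $Q^+$ are disjoint. Hölder's inequality and (3.1) give

$$Ee^{\theta Y}\le e^{2\theta EY}\quad(0\le\theta\le3^{-m}),\qquad Ee^{-2Z}\le e^{-0.8EZ}.$$

Maximising over $y\ge0$ shows that $2C_2y^\gamma\le C_1\delta y+\log L_\delta$, where $L_\delta=\exp(O(\delta^{-m}))$. Hence $F_r^2\le L_\delta\exp(2C_1\delta Y-Z)$. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$EF_r^2\le L_\delta\exp(4C_1\delta\,EY-0.4\,EZ)\le L_\delta,$$

provided that $\delta A^J$ is a small enough constant.

The radii tested depend on $X$, so we sum over all powers $r\le6R$ of $1+\varepsilon$. Regularity at scale $b_1$ implies that every density is at most $A/b_1^m$. If $F_r\ne0$, then $Y\ge1$, and two points are within $\|\ \|_\infty$-distance $3b$ of each other. This has probability at most $n^2A(6b/b_1)^m$. Therefore

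$$\sum_rEF_r\le L_\delta^{1/2}\sum_r\min\big(1,\,n^2A(6b/b_1)^m\big)^{1/2}=O\big(L_\delta^{1/2}\log(2nA)\big).$$

Since $\delta^{-m}=O(A^{Jm})$, the theorem follows on increasing $C$. □

We apply this first to Frieze's model. A convex body is a compact convex set with non-empty interior.

**Theorem 3.2.** *Let $D$ be a fixed finite union of convex bodies. Suppose that the points are independent, with densities which vanish outside $D$ and lie between two fixed positive constants on $D$. Then $ET=O(n\log n)$, uniformly in $k$.*

**Proof.** Suppose each of the bodies contains a cube of side $l$, and let $b\le l/2$. Given $x$ in one of the bodies, shrink that cube towards $x$ by the factor $2b/l$. The result lies in the body, is within distance $O(b)$ of $x$, and contains a cube of the $b$-grid.

The densities are thus $(a,A)$-regular at all scales up to $l/2$, for fixed $a$ and $A$. Theorem 3.1 deals with the event $z^*\le l/(2C)$. Outside this event each test has only $O(1)$ representatives. □

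**Theorem 3.3.** *Take any $n$ points of $R^m$ and add to every coordinate an independent normal variable with mean $0$ and variance $\sigma^2$. Then for all $k$ and $R$*

$$E\big(T\,\mathbf 1\{z^*\le R\}\big)\le\exp\exp\big(C'(1+R^2/\sigma^2)\big)\,n\log n,$$

*where $C'=C'(m,\varepsilon)$. In particular the bound is $O(n\log n)$ when $R=O(\sigma)$, and is $n^{1+o(1)}$ when $R\le\sigma\sqrt{(\log\log n)/(2C')}$.*

**Proof.** Consider one coordinate and an interval $Q$ of the $b$-grid. If $Q$ contains the mean, put $Q'=Q$. Otherwise let $Q'$ be the next interval towards the mean.

If $Q'$ does not contain the mean, the density on $Q'$ is at least its supremum on $Q$. If $Q'$ does contain the mean, the density on $Q'$ is at least $\exp(-b^2/2\sigma^2)$ times its maximum.

Multiplying over the coordinates, we see that each density is $(1,\exp(mb^2/2\sigma^2))$-regular at scale $b$. Now apply Theorem 3.1. □

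For example, suppose the unperturbed points lie in the unit cube and $\sigma\le(\log n)^{-1/2}$. Then $z^*=O(k^{-1/m})$ with high probability. The theorem therefore applies with $R=O(\sigma)$ as soon as $\sigma\ge k^{-1/m}$.

A dense cube remains dense when points are added. This allows us to admit an adversary.

**Theorem 3.4.** *Fix $\eta>0$. Suppose that $X\subseteq[0,1]^m$ includes $n_0\ge(1+\eta)k$ independent uniform points. The other $n-n_0$ points may depend on these in any way. Then $ET=O(n\log n)$.*

**Proof.** Every test has $r\ge z^*/4$, so it has $O(k)$ representatives. By procedure A it takes time at most $O(n\log n)+\exp(O(k^\gamma))$. In particular we may assume $n_0\ge2J$.

Let $r_0=cn_0^{-1/m}$. If $z^*<r_0$, then at least $n_0-k\ge\eta n_0/(1+\eta)$ of the random points fall within $\|\ \|_\infty$-distance $2r_0$ of an earlier one. For small $c$ the probability of this is at most

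$$2^{n_0}(4c)^{m\eta n_0/(1+\eta)}\le e^{-n_0}.$$

This event therefore adds only $O(1)$ to the bound on $ET$.

It remains to consider tests with $r\ge r_0/4$. The unit cube contains $M=\lfloor1/(s\rho)\rfloor^m$ cubes of side $s\rho$ with disjoint interiors. If $M=0$ there are $O(1)$ representatives. Otherwise there are $O(M)$ of them.

Each of these cubes is made dense by the random points with probability at least some constant $p>0$. To see this, allot $\lfloor n_0/J\rfloor$ points to each of its $J$ subcubes, whose volumes are at least a constant times $1/n_0$. By (3.1), fewer than $pM/2$ cubes are dense with probability at most $e^{-pM/8}$.

Apply Lemma 2.3 with $K=1$ and a constant $\delta$ so small that $\delta W\le pM/2$. The second term of (2.3) has expectation at most $\exp(O(M^\gamma)-pM/8)$. Each value $M\ge1$ arises from $O(1)$ values of $r$, so the sum over $r$ is $O(1)$. □

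## 4. Analysis of problems 1 and 3 when there is less randomness

In this section $m\ge2$, the norm is Euclidean and $t\in\{1,3\}$.

We use the result of [7] in the following form. From a 3-SAT formula with $v$ variables one can construct, in polynomial time, a planar set $S$ and an integer $k_0\le|S|$ such that $z_t^*\le1$ if the formula is satisfiable and $z_t^*\ge1.8$ if it is not. Embedding the plane in $R^m$ does not change $z_t^*$.

The randomised exponential time hypothesis (compare [12]) says that no bounded-error algorithm decides 3-SAT in time $2^{o(v)}$.

**Theorem 4.1.** *Assume this hypothesis, and consider the Gaussian model of Theorem 3.3.*

(a) *No algorithm with ratio $1.5$ satisfies, for all inputs and all $\sigma$ and $R$, a bound*
$$E\big(T\,\mathbf 1\{z_t^*\le R\}\big)\le\exp\exp\big(o(R^2/\sigma^2)+O(1)\big)\,n^{O(1)}.$$

(b) *There is a constant $C_0$ for which no polynomial time algorithm achieves ratio $1.5$ with probability $2/3$ on all inputs that have $\operatorname{Prob}(z_t^*\le C_0\sigma\sqrt{\log\log n})\ge0.99$.*

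**Proof.** Take $\sigma=1/(C\sqrt{\log v})$ with $C$ large. Since $|S|=v^{O(1)}$, with probability at least $0.995$ no point of $S$ moves by more than $0.01$. The perturbed optimum is then at most $1.02$ if the formula is satisfiable, and at least $1.78$ otherwise.

We perturb the points ourselves, run the supposed algorithm with a time limit, and accept if it returns a solution of value at most $1.6$.

For (a) take $R=1.02$. Then $R^2/\sigma^2=O(\log v)$. By Markov's inequality a time limit of $\exp(v^{o(1)})v^{O(1)}$ suffices, which contradicts the hypothesis.

For (b), first add $2^{\lceil\sqrt v\rceil}$ points, at distance at least $n$ from each other and from $S$, and allow one more cluster for each. With probability $1-o(1)$ every solution of value at most $1.78$ leaves each of them in a cluster by itself. Now $\log\log n\ge\frac12\log v-O(1)$. So in the satisfiable case $z_t^*\le C_0\sigma\sqrt{\log\log n}$ with probability at least $0.99$, for a suitable $C_0$. The running time is $n^{O(1)}=2^{O(\sqrt v)}$, again a contradiction. □

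**Theorem 4.2.** *Fix $0<\eta<1$. Suppose a polynomial time algorithm achieves ratio $1.5$ with probability $2/3$ whenever $X$ consists of an arbitrary subset of $[0,1]^m$ together with $n_0=\lfloor(1-\eta)k\rfloor$ independent uniform points. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Take $k=\lceil|S|/\eta\rceil$, so that $k-n_0\ge k_0$. Place in the unit cube a copy of $S$ shrunk to diameter at most $k^{-4}$. Add $k-n_0-k_0$ points at distance at least $k^{-3}$ from it and from each other.

With probability $1-o(1)$ the random points are also at distance at least $k^{-3}$ from all other points. For large $k$, a solution with ratio $1.5$ must then give each point outside the copy its own cluster. The remaining clusters solve the instance $(S,k_0)$ with ratio $1.5$, which decides the formula. □

## 5. Analysis of problem 4

Let $X$ consist of $n$ independent uniform points of $D=[0,1]^m$, and put $\alpha=2+1/m$.

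**Notation.** For measurable $A\subseteq D$, with volume $|A|$, let

$$I(A)=\int_A\int_A\|x-y\|\,dx\,dy.$$

Let $e(k)$ be the infimum of $\max_jI(A_j)$ over partitions of $D$ into $k$ measurable sets, and let

$$\vartheta=\inf_kk^\alpha e(k).$$

At least half of $A$ lies outside any cube of volume $|A|/2$. Hence $I(A)\ge|A|^\alpha/8$ and $\vartheta\ge1/8$.

We begin with large clusters.

**Lemma 5.1.** *For every $\theta>0$ there is $\eta>0$ such that the following hold when $k$ and $n/k$ are large enough. Any $\eta n$ or fewer points of $D$ can be split into at most $\theta k$ clusters of cost at most $n^2k^{-\alpha}/16$. Any subset of $D$ of volume at most $\eta$ can be split into at most $\theta k$ sets with $I\le k^{-\alpha}/16$.*

**Proof.** Divide $D$ into at most $\theta k/2$ equal cubes of diameter at most $Ck^{-1/m}$, where $C$ depends on $\theta$. Put $c=(16C)^{-1/2}$. In each cube form groups of $\lfloor cn/k\rfloor$ points, with at most one smaller group. Each group meets the cost bound, and for $\eta=c\theta/4$ there are at most $\theta k$ groups. For the second statement use pieces of volume $c/k$. □

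**Lemma 5.2.** *For every $\varepsilon>0$ there are a constant $\nu$ and a polynomial time algorithm which achieves ratio $1+\varepsilon$ with probability $1-o(1)$, uniformly for $k\le n/\nu$. If $k\to\infty$ and $n/k\to\infty$, then $z_4^*/(n^2k^{-\alpha})\to\vartheta$ in probability.*

**Proof.** Fix a small $\theta>0$. Divide $D$ into $G=O(k)$ equal cubical cells of diameter $d\le\theta k^{-1/m}$. In each cell *keep* as many points as possible, up to $\lfloor n/G\rfloor$. Give the kept points disjoint subsets of their cell, each of volume $1/n$.

Let $\Delta$ be the sum of the absolute deviations of the cell counts from $n/G$. Then $E\Delta\le\sqrt{nG}$, and moving one point changes $\Delta$ by at most 2. So, given $\eta>0$, if $\nu$ is large then with probability $1-o(1)$ at most $\eta n$ points are not kept and at most volume $\eta$ is not assigned. If $Y$ is a set of kept points and $A$ is the union of their subsets, then

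$$|c(Y)/n^2-I(A)|\le2d|A|^2.\tag{5.1}$$

Suppose first that $k$ exceeds a large constant. Apply (5.1) to the kept points of each cluster of an optimal solution, and let $wk^{-\alpha}$ be the largest resulting value of $I$. By Lemma 5.1 we can complete these sets to a partition of $D$ into at most $(1+\theta)k$ parts. Hence

$$(1+\theta)^3\max(w,1/16)\ge\vartheta,$$

so $w\ge\vartheta(1+\theta)^{-3}\ge1/16$. Using $|A|^\alpha\le8I(A)$ in (5.1), we obtain

$$z_4^*\ge(1-O(\theta))\,\vartheta n^2k^{-\alpha}.$$

For the algorithm, fix once and for all an integer $k_0$ and a partition of $D$ into $k_0$ unions of grid cubes with $k_0^\alpha\max I\le(1+\theta)\vartheta$. Divide $D$ into $q^m$ cubes, where $q=\lfloor((1-\theta)k/k_0)^{1/m}\rfloor$, and put a scaled copy of this partition in each. This gives at most $(1-\theta)k$ regions, each with $I\le(1+O(\theta))\vartheta k^{-\alpha}$.

Choose the cells to refine these regions. Let the kept points of each region form a cluster, and group the other points by Lemma 5.1. By (5.1) every cluster costs at most $(1+O(\theta))\vartheta n^2k^{-\alpha}$.

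For each of the finitely many smaller values of $k$, argue in the same way with $e(k)$ in place of $\vartheta k^{-\alpha}$, using a fixed nearly optimal partition into $k$ parts. Now only $o(n)$ points and volume $o(1)$ are left over, and they may be added to any one part. Taking $\theta$ small proves both statements. □

For small clusters the saving comes from isolated pairs.

**Lemma 5.3.** *For fixed $\nu$ and $0<\varepsilon<1$ there is a polynomial time algorithm which achieves ratio $(1+\varepsilon)^2$ with probability $1-o(1)$, uniformly for $n/\nu<k<n$.*

**Proof.** Grouping points within at most $k/2$ equal cubes, as in Lemma 5.1, shows that $z_4^*\le Cn^{-1/m}$. With probability $1-o(1)$ no two points are within $n^{-3/m}$, so $z_4^*\ge n^{-3/m}$. We consider the $O(\log n)$ powers $z$ of $1+\varepsilon$ between $n^{-3/m}$ and $(1+\varepsilon)^2Cn^{-1/m}$.

Let $N_4(z)$ be the least number of clusters of cost at most $z$ into which $X$ can be split. Such clusters have diameter at most $z/2$. Join points at distance at most $z/2$, and let $W(z)$ be the number of non-isolated points.

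Fix a small $\delta<1/2$. Apply the method of Lemma 2.1(a) to each component $C$, with blocks of side $Lz$. Splitting a cluster does not increase its cost, so we obtain a solution with

$$u(z)\le N_4(z)+\sum_C\lfloor\delta|C|\rfloor\le N_4(z)+\delta W(z)\tag{5.5}$$

clusters. With probability $1-o(1)$ every block holds at most $\log n$ points. Blocks can then be solved exactly in polynomial time by dynamic programming over subsets. If some block holds more, we return an arbitrary solution.

We claim that with probability $1-o(1)$

$$u((1+\varepsilon)z)\le N_4(z)$$

for all the values $z$ considered, apart from the largest. Returning the solution for the least $z$ with $u(z)\le k$ then proves the lemma.

Suppose first that $n^2z^m\le\log n$. The probability that some component at $(1+\varepsilon)z$ has three or more points, for any such $z$, is $O((\log n)^2/n)$. If there is no such component, then $u((1+\varepsilon)z)=N_4((1+\varepsilon)z)\le N_4(z)$.

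Now suppose that $n^2z^m>\log n$. Let $P$ count the pairs at distance in $(z/2,(1+\varepsilon)z/2]$ which have no third point within distance $z$ of either member. These pairs are disjoint. Their members are singleton clusters at cost $z$, and each pair can be merged at cost $(1+\varepsilon)z$. Hence

$$N_4((1+\varepsilon)z)\le N_4(z)-P.$$

Since $nz^m=O(1)$, we have $EP\ge cn^2z^m$ and $EW((1+\varepsilon)z)=O(n^2z^m)$. Resampling one point changes either variable by $O(1)$, and changes it at all only with probability $O(nz^m)$. The Efron–Stein inequality bounds both variances by $O(n^2z^m)$.

For a small constant $\delta$, Chebyshev's inequality now gives $P\ge\delta W((1+\varepsilon)z)$ except with probability $O(1/(n^2z^m))$. These probabilities sum to $O(1/\log n)$, and the claim follows from the bound on $u$. □

Lemmas 5.2 and 5.3 together give the following.

**Theorem 5.1.** *For every $\varepsilon>0$ there is a polynomial time algorithm for problem 4 which, on $n$ independent uniform points of the unit cube, achieves ratio $1+\varepsilon$ with probability $1-o(1)$, uniformly for $1\le k<n$.*

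We finish with the question left open in [9].

**Theorem 5.2.** *With $k$ part of the input, problem 4 is strongly NP-hard for $m=1$.*

**Proof.** We reduce from 3-PARTITION [10]. We are given integers $a_1,\ldots,a_{3k}$ with sum $kB$ and $B/4<a_i<B/2$, where $B$ is bounded by a polynomial in $k$. The question is whether they can be divided into $k$ triples, each with sum $B$. Put

$$P=B+3k+1,\qquad T=16k^2P^3,\qquad M_j=\Big\lfloor\frac{T}{3j+B+\frac12}\Big\rfloor\quad(j=1,\ldots,k).$$

Then $M=\min M_j\ge8k^2P^2$. Place one point, called an *item*, at each $a_i$. Place $M_j$ points, forming *anchor $j$*, at $-j$. Write $h(Y)=c(Y)/2$. We show that there are $k$ clusters with $h\le T$ exactly when the triples exist.

If the triples exist, join the $j$th triple to anchor $j$. This cluster has

$$h\le M_j(3j+B)+B\le T-M_j/2+B\le T.$$

Conversely, suppose that all $k$ clusters have $h\le T$. For each anchor, some cluster contains at least $M/k$ of its points. Since $(M/k)^2>T$, no cluster does so for two anchors. We may therefore number the clusters so that cluster $j$ contains at least $M/k$ points of anchor $j$.

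Every other point of cluster $j$ is at distance at least 1 from $-j$, so there are at most $Tk/M\le2kP$ of them. It follows that cluster $j$ contains all but at most $2k^2P$ points of anchor $j$. If its items had $\sum(a_i+j)\ge3j+B+1$, then

$$h\ge(M_j-2k^2P)(3j+B+1)\ge T-P+M/2-2k^2P^2>T.$$

So $\sum(a_i+j)\le3j+B$ in cluster $j$. This rules out four or more items. Thus every cluster has exactly three items, with sum at most $B$ and hence equal to $B$.

To make the $n$ points distinct, move each by less than $1/(4n^2)$. This changes each integer value of $h$ by less than $1/4$, so we may use the threshold $T+\frac12$. After rescaling, all coordinates are integers bounded by a polynomial in $k$. □

## References

[1] P.K. Agarwal and C.M. Procopiuc, Exact and approximation algorithms for clustering, Algorithmica 33 (2002) 201–226.

[2] M. Aizenman and G. Grimmett, Strict monotonicity for critical points in percolation and ferromagnetic models, Journal of Statistical Physics 63 (1991) 817–835.

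[3] M.-F. Balcan, N. Haghtalab and C. White, k-center clustering under perturbation resilience, ACM Transactions on Algorithms 16 (2020).

[4] M. Bläser, B. Manthey and B.V.R. Rao, Smoothed analysis of partitioning algorithms for Euclidean functionals, Algorithmica 66 (2013) 397–418.

[5] R. Curticapean and M. Künnemann, A quantization framework for smoothed analysis of Euclidean optimization problems, Algorithmica 73 (2015) 483–510.

[6] D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, Random Structures and Algorithms 13 (1998) 99–124.

[7] T. Feder and D.H. Greene, Optimal algorithms for approximate clustering, Proceedings 20th ACM Symposium on Theory of Computing (1988) 434–444.

[8] U. Feige and J. Kilian, Heuristics for semirandom graph problems, Journal of Computer and System Sciences 63 (2001) 639–671.

[9] A.M. Frieze, Probabilistic analysis of some Euclidean clustering problems, Discrete Applied Mathematics 2 (1980) 295–309.

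[10] M.R. Garey and D.S. Johnson, Computers and Intractability (Freeman, San Francisco, 1979).

[11] D.S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, Journal of the ACM 32 (1985) 130–136.

[12] R. Impagliazzo and R. Paturi, On the complexity of k-SAT, Journal of Computer and System Sciences 62 (2001) 367–375.

[13] H. Kesten, On the number of self-avoiding walks, Journal of Mathematical Physics 4 (1963) 960–969.

[14] D. Mitsche and M.D. Penrose, Limit theory of combinatorial optimization for random geometric graphs, Annals of Applied Probability 31 (2021); arXiv:2006.14915.

[15] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, Journal of the ACM 51 (2004) 385–463.

[16] E. Zemel, Probabilistic analysis of geometric location problems, SIAM Journal on Algebraic and Discrete Methods 6 (1985) 189–200.
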